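\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mV}{\mathcal{V}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Low-Rank Matrix Recovery via Quadratic Sampling with Shared Entries}
\author{Claude}
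\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hermitian $n\times n$ matrix of rank $r$ can be recovered from $\mathcal O(rn)$ quadratic samples taken with independent sampling vectors, even when the entries of these vectors are heavy-tailed. The devices that motivate this model often produce all sampling vectors by moving a single mask. The vectors then share almost all of their entries, and the small ball method, which requires independent samples, does not apply.

We show that entries may be shared in an arbitrary pattern. Let the sampling vectors be read from one pool of i.i.d.\ nondegenerate variables with finite fourth moment, and suppose that no variable occurs more than $\Delta$ times in the same coordinate. Then nuclear norm minimization and semidefinite-constrained empirical risk minimization recover all rank-$r$ matrices, stably and robustly, from $\mathcal O(\Delta rn\log^{13}(e\Delta n))$ samples. Translates of one mask have $\Delta=1$ in every dimension, for every aperture and every set of positions, and so does every Latin rectangle. Sharing does have a cost: there are patterns, including the ordinary sliding window, for which every robust decoder needs order $\Delta rn\log(n/r)$ samples.
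\end{abstract}

\section{Introduction}

Phase retrieval, covariance sketching and quantum tomography all lead to the task of finding a matrix $M_0$ of approximately low rank, in the space $\mH_n$ of $n\times n$ Hermitian matrices, from the data
\begin{equation}\label{eq:model}
y=\mA(M_0)+\omega,\qquad \mA(M)=\left(a_k^*Ma_k\right)_{k=1}^m .
\end{equation}
Here $a_1,\dots,a_m\in\C^n$ are known and $\omega\in\R^m$ is noise. If $\|\omega\|_q\le\eta$, the usual estimator is nuclear norm minimization,
\begin{equation}\label{eq:NNM}
\min_{M\in\mH_n}\|M\|_*\quad\text{subject to}\quad\|\mA(M)-y\|_q\le\eta .
\end{equation}
For positive semidefinite targets one can dispense with $\eta$ and solve
\begin{equation}\label{eq:PSD}
\min_{M\in\mH_n}\|\mA(M)-y\|_q\quad\text{subject to}\quad M\succeq0 .
\end{equation}

For independent sampling vectors these programs are well understood. After the introduction of PhaseLift~\cite{CSV}, guarantees of optimal order were obtained for Gaussian and sub-Gaussian vectors~\cite{CZ,CCG,KRT,KKRT,KS}. Huang and Li~\cite{HL} recently proved that $m=\mathcal O(rn)$ samples suffice for both programs when the entries have only $4+\delta$ moments. As a reason to leave the Gaussian model they point to ghost imaging, where the illumination patterns come from sliding one physical mask across the beam~\cite{Kin}. Their theorems address the tails of such patterns, but still draw a new mask for each measurement. A sliding mask gives $a_k=(\xi_k,\dots,\xi_{k+n-1})$, so the whole experiment contains $m+n-1$ random variables instead of $mn$. This suggests the following question.
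\begin{itemize}
\item[] \textbf{\textit{How many quadratic samples are needed when the heavy-tailed entries of the sampling vectors are reused, in an arbitrary pattern, from one measurement to another?}}
\end{itemize}

The closest earlier result is that of Qu, Zhang, Eldar and Wright~\cite{QZEW} on cyclic translates of a complex Gaussian mask. They recover one fixed matrix $xx^*$ by gradient descent. Their sample size is at least $n\log^{31}n$, depends on the peak of the Fourier transform of $x$, and exceeds $n^2$ for the worst $x$. For the related model of coded diffraction patterns, see~\cite{CLS} and the recent results on the optimal number of masks~\cite{HL2,CJWX}; those papers concern rank one and use the Fourier structure of that model. For linear measurements of sparse vectors, random convolutions are treated in~\cite{KMR}. We are not aware of a recovery result for quadratic samples with a general pattern of shared entries.

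We answer the question up to logarithmic factors in terms of one parameter, the largest number $\Delta$ of times that a variable occurs \emph{in the same coordinate}. For every pattern, $\Delta rn$ samples times a power of a logarithm give uniform, stable and robust recovery by both programs. Thus reuse in different coordinates is almost free. No algebraic structure is assumed, and the entries need only four moments. Conversely, the sliding window with each position measured $\Delta$ times requires order $\Delta rn\log(n/r)$ samples. In particular, the rate $\mathcal O(rn)$ of~\cite{HL} fails for a sliding mask, even a Gaussian one.

The difficulty is that, for some matrices $M$, the vector $\mA(M)$ behaves like only $m/n$ independent samples. This is far too few for a union bound over matrices of rank $r$. We use two ingredients to get around it. The first is a symmetrization over the entries of the mask, in place of the measurements. It turns the empirical energy of $\mA(M)$, which has degree four in the mask, into an expression that is linear in a sequence of random signs. The second writes $M$ as the Hermitian part of a ``triangular'' matrix $T$ with almost the same Frobenius norm. In each rank-one piece of $T$, the factor that acts on the signs concentrates well enough to pay for a union bound over the other factor.

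Several of the tools are borrowed. Passing to the sum and difference of two independent copies is a standard device of Gaussian decoupling and is used in~\cite{QZEW}; here random swaps take the place of Gaussian independence. Chaining in the operator norm follows~\cite{KMR}. The entropy estimates use Maurey's empirical method, as in~\cite{CKP,RV}. The passage from a null space inequality to recovery follows~\cite{KKRT}.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $B_p$ for the unit ball of $\ell_p$ in the dimension at hand. As in~\cite{HL}, $M^{r,c}$ is what remains of $M$ after a best rank-$r$ approximation is subtracted. The relation $a\lesssim b$ means $a\le Cb$, and the constants $C,c>0$ may change from line to line. Throughout,
\[
\ell=\log(em),\qquad L_q=\max\{1,\ell^{8/q-4}\},
\]
so that $L_q=1$ for $q\ge2$.

Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the two recovery guarantees, and Section~\ref{sec:lower} proves the lower bound. A truncation argument is left to the appendix.

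\section{Main Results}\label{sec:main}

We first describe the sampling model.

\begin{definition}
A \emph{pattern of multiplicity at most $\Delta$} is a map $\pi:[m]\times[n]\to[N]$ such that $\pi(k,\cdot)$ is injective for every $k$, and
\[
\#\{k:\pi(k,i)=t\}\le\Delta\qquad\text{for all }i\in[n],\ t\in[N].
\]
The $k$-th \emph{window} of a vector $h\in\C^N$ is $h[k]=(h_{\pi(k,i)})_{i=1}^n$.
\end{definition}

The sampling vectors are the windows $a_k=\xi[k]$ of a \emph{mask} $\xi\in\C^N$. Its entries are independent copies of a random variable $X$ with
\begin{equation}\label{eq:cond}
\E X=0,\qquad \E|X|^2=1,\qquad 1<\beta:=\E|X|^4<\infty,\qquad \gamma:=|\E X^2|<1 .
\end{equation}
The conditions $\beta>1$ and $\gamma<1$ are already needed for identifiability with independent vectors~\cite{KS,HL}. Put $\zeta=\min\{\beta-1,1-\gamma^2\}$. In the next two theorems, $C_1$ and $C_2$ depend only on the law of $X$.

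\begin{theorem}\label{thm:NNM}
Assume~\eqref{eq:cond}, let $\pi$ be any pattern of multiplicity at most $\Delta$, and let $1\le r\le n$. If
\begin{equation}\label{eq:m}
m\ge C_1\,\Delta\, rn\log^{13}(em),
\end{equation}
then the following holds with probability at least $1-m^{-10}$. For all $M_0\in\mH_n$, all $q\ge1$ and all $\omega$ with $\|\omega\|_q\le\eta$, every solution $M^\sharp$ of~\eqref{eq:NNM} satisfies
\[
\|M^\sharp-M_0\|_F\le C_2\left(\frac{\|M_0^{r,c}\|_*}{\sqrt r}+L_q\frac{\eta}{m^{1/q}}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:PSD}
Under the same hypotheses, the following holds with probability at least $1-m^{-10}$. For all $M_0\succeq0$, all $q\ge1$ and all $\omega$, every solution $M^\sharp$ of~\eqref{eq:PSD} satisfies
\[
\|M^\sharp-M_0\|_F\le C_2\left(\frac{\|M_0^{r,c}\|_*}{\sqrt r}+L_q\frac{\|\omega\|_q}{m^{1/q}}\right).
\]
\end{theorem}

Both the factor $\Delta rn$ and a logarithm are necessary in~\eqref{eq:m}.

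\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:cond} and let $\pi(k,i)=\lceil k/\Delta\rceil+i-1$. For every $\epsilon\in(0,1)$ there are $c,n_0>0$, depending only on $\epsilon$ and $\beta$, with the following property. Suppose that $n\ge n_0$, $1\le r\le n/8$ and
\[
m\le c\,\Delta\,rn\log(n/r).
\]
Then, with probability at least $1-\epsilon$, there are $M_1,M_2\succeq0$ of rank $r$ such that
\[
\|M_1-M_2\|_F\ge1\qquad\text{and}\qquad\|\mA(M_1-M_2)\|_2\le\epsilon\sqrt m .
\]
On this event every decoder makes an error of at least $\eta/(\epsilon\sqrt m)$ on $M_1$ or on $M_2$, for some noise with $\|\omega\|_2\le\eta:=\epsilon\sqrt m/2$.
\end{theorem}

\begin{remark}[Examples of Patterns]
Let $w_1,\dots,w_n$ be distinct elements of a group (the aperture), and let $g_1,\dots,g_m$ be distinct elements (the positions of the mask). Then $\pi(k,i)=g_kw_i$ has $\Delta=1$. This covers planar masks with any aperture, stride and scanning path. If the mask may also be rotated by right angles, then $\Delta\le4$. Any $n$ columns of a Latin square of order $m$ give a pattern with $\Delta=1$ and $N=m$, that is, with one random scalar per measurement.
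\end{remark}

\begin{remark}[Moments and Logarithms]
The constants depend on $X$ only through $\zeta$, $\beta$ and the rate at which $\E|X|^4\mathbf 1_{\{|X|>R\}}$ tends to zero. Under the assumptions of~\cite{HL} they therefore depend only on $\delta$, $\E|X|^{4+\delta}$ and $\zeta$. We do not determine the best power of the logarithm in~\eqref{eq:m}, which lies between $1$ and $13$, and we do not know whether $L_q$ is needed for $q<2$. When no entries are shared, the bounds of~\cite{HL} have neither loss, and they allow entries with different laws.
\end{remark}

\begin{remark}[Stability of Phase Retrieval]
Apply inequality~\eqref{eq:NSP} below to $H=xx^*-x'x'^*$. If $m\ge C\Delta n\ell^{13}$, it shows that with probability at least $1-m^{-10}$,
\[
\left\|\left(|a_k^*x|^2-|a_k^*x'|^2\right)_{k=1}^m\right\|_2\gtrsim\sqrt m\,\|xx^*-x'x'^*\|_F\qquad\text{for all }x,x'\in\C^n .
\]
For convolutions, this bound and Theorems~\ref{thm:NNM} and~\ref{thm:PSD} need neither the Gaussian kernel nor the spectral condition on $x$ that appear in~\cite{QZEW}.
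\end{remark}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Preliminaries}\label{sec:pre}

\subsubsection{Conventions}

Put $D=\Delta n$. We assume throughout this section that $m\ge D\ell^{13}$. After discarding unused entries of the mask, $N\le mn\le m^2$. A statement holds \emph{with overwhelming probability} (w.o.p.) if, for each fixed $p$, it holds with probability at least $1-m^{-p}$ once its constants are large enough in terms of $p$. Only finitely many values of $p$ are needed.

Up to the end of Section~\ref{sec:corr}, the mask has i.i.d.\ entries with an arbitrary law, and constants may depend on a parameter $\kappa\ge1$. A function $f:\C\to\C$ is \emph{moderate} if
\[
\E f(\xi_1)=0,\qquad\E|f(\xi_1)|^4\le\kappa,\qquad|f(\xi_1)|\le\kappa\sqrt n .
\]
It is \emph{tame} if in addition $|f(\xi_1)|\le\kappa$. We also write $f$ for the vector $(f(\xi_t))_t$, and $f'$ for $(f(\xi'_t))_t$, where $\xi'$ is an independent copy of $\xi$. Expectation over $\xi'$ alone is denoted by $\E'$.

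Let $\varepsilon\in\{\pm1\}^N$ be independent uniform signs. Exchanging $\xi_t$ with $\xi'_t$ whenever $\varepsilon_t=-1$ preserves the law of $(\xi,\xi')$. It fixes every sum $f+f'$, and it replaces every difference $d=g'-g$ by $\varepsilon d=(\varepsilon_td_t)_t$. We refer to this as \emph{swapping}.

Let $A(h)=\sum_th_tE_t$ be the $n\times m$ matrix with columns $h[k]$, and let $A(h)_\Omega$ consist of its columns in $\Omega\subset[m]$. Let $\Omega_t$ be the set of windows that contain the entry $t$, and $P_t$ the coordinate projection onto $\Omega_t$. The $0/1$ matrix $E_t$ has at most one nonzero entry in each column and at most $\Delta$ in each row. Hence $E_tE_t^*$ is diagonal, and
\begin{equation}\label{eq:Et}
|\Omega_t|\le D,\qquad E_t=E_tP_t,\qquad E_t^*E_t\preceq\Delta P_t,\qquad\sum_tP_t=nI_m .
\end{equation}

\subsubsection{Standard Tools}

We use the following results, together with their scalar special cases.
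\begin{itemize}
\item[(T1)] \emph{Matrix series}~\cite{Tropp}. Let $Y_t$ be independent centered $p\times p'$ matrices, and put $v=\max\{\|\sum\E Y_tY_t^*\|,\|\sum\E Y_t^*Y_t\|\}$. If $\|Y_t\|\le R$, then
\[
\PP\Big(\Big\|\sum Y_t\Big\|\ge u\Big)\le(p+p')\exp\big(-u^2/(2v+2Ru/3)\big).
\]
If each $Y_t$ is a fixed matrix times a random sign or a standard Gaussian variable, the bound holds with $R$ replaced by $0$.
\item[(T2)] \emph{Talagrand's inequality}~\cite[Theorem~2.1.13]{Tao}. Let $h$ have independent complex entries bounded by $\kappa$, and let $\Psi$ be convex and $1$-Lipschitz. Then $\Psi(h)$ exceeds its median by $\kappa u$ with probability at most $Ce^{-cu^2}$.
\item[(T3)] \emph{Sudakov's inequality and its dual}~\cite[Section~3.3]{LT}. Let $\mC$ be the unit ball of a norm on a Euclidean space, $\mC^\circ$ its polar, and $w$ the expected norm of a standard Gaussian vector. Then $\mC^\circ$ is covered by $\exp(Cw^2/\tau^2)$ translates of $\tau B_2$, and $B_2$ is covered by $\exp(Cw^2/\tau^2)$ translates of $\tau\mC$.
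\end{itemize}
We also need the polarized form of~\cite[Lemma~9]{KS}. For moderate $\phi,f$ and $M\in\mH_n$,
\begin{equation}\label{eq:cov}
\begin{aligned}
\Cov\big(\phi[k]^*M\phi[k],\,f[k]^*Mf[k]\big)
&=\Cov(|\phi_1|^2,|f_1|^2)\sum_iM_{ii}^2\\
&\quad+\sum_{i\ne j}\big(|\E\phi_1\bar f_1|^2|M_{ij}|^2+|\E\phi_1f_1|^2M_{ij}^2\big).
\end{aligned}
\end{equation}
This follows by expanding both forms, since the entries of one window are independent and centered.

\subsection{Covariance of Overlapping Windows}

The proof of the next lemma is the simplest instance of swapping.

\begin{lemma}\label{lm:cov}
Let $f,g$ be moderate. Then w.o.p.
\begin{gather}
\max_t\|A(f)_{\Omega_t}\|\lesssim\ell\sqrt D,\qquad\Big\|\sum_kf[k]\Big\|_2\lesssim\ell\sqrt{Dm},\label{eq:local}\\
\Big\|\sum_kf[k]g[k]^*-m\,\E(f_1\bar g_1)I_n\Big\|\lesssim\ell^2\sqrt{Dm}.\label{eq:sample}
\end{gather}
In particular, $\|A(f)\|\lesssim\sqrt m$ w.o.p.
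\end{lemma}

\begin{proof}
For a fixed set $\Omega$, (T1) and~\eqref{eq:Et} give $\|A(f)_\Omega\|\lesssim\sqrt{|\Omega|\ell}+\ell\sqrt D$ w.o.p. This proves the first bound in~\eqref{eq:local}, as well as $\|A(f)\|^2\lesssim m\ell$. Applied to single windows, (T1) gives $\max_k\|f[k]\|_2\lesssim\ell\sqrt n$. Each coordinate of $\sum_kf[k]$ has the form $\sum_tc_tf_t$ with $0\le c_t\le\Delta$ and $\sum_tc_t=m$. Its modulus is therefore $\lesssim\sqrt{\Delta m\ell}+\ell\Delta\sqrt n\lesssim\ell\sqrt{\Delta m}$ w.o.p., which proves the second bound.

For~\eqref{eq:sample}, put $s=f+f'$ and $d=g'-g$. Then
\[
\E'A(s)A(d)^*=m\,\E(f_1\bar g_1)I_n-\sum_kf[k]g[k]^* .
\]
By swapping, $A(s)A(d)^*$ has the law of $\sum_t\varepsilon_t\bar d_tA(s)E_t^*$. The bounds already proved show that w.o.p.
\begin{align*}
\sum_t|d_t|^2A(s)E_t^*E_tA(s)^*&\preceq\Delta\max_k\|d[k]\|_2^2\,A(s)A(s)^*\preceq CDm\ell^3I_n,\\
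\sum_t|d_t|^2E_tA(s)^*A(s)E_t^*&\preceq\max_t\|A(s)_{\Omega_t}\|^2\sum_t|d_t|^2E_tE_t^*\preceq CDm\ell^3I_n .
\end{align*}
In the second line we used that $\sum_t|d_t|^2E_tE_t^*$ is the diagonal part of $A(d)A(d)^*$. By (T1), $\|A(s)A(d)^*\|\lesssim\ell^2\sqrt{Dm}$ w.o.p. By Markov's inequality, w.o.p.\ over $\xi$ the conditional probability that this fails is at most $m^{-3}$. The norm is always $\lesssim m^3$, so applying $\E'$ proves~\eqref{eq:sample}.
\end{proof}

\subsection{Chaining}

\begin{definition}
A family $\mV$ of $m\times N$ matrices is \emph{$\Gamma$-small} if $\|V\|\le\Gamma/\sqrt\ell$ for all $V\in\mV$, and, for every $\tau\ge\Gamma/m$, the family is covered by at most $\exp(\Gamma^2/\tau^2)$ operator norm balls of radius $\tau$.
\end{definition}

\begin{lemma}\label{lm:chain}
Let $\mV$ be $\Gamma$-small.
\begin{itemize}
\item[(a)] The convex hull of $\mV$ is $C\ell^{3/2}\Gamma$-small.
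\item[(b)] Let $h\in\C^N$ have independent entries bounded by $2\kappa$. Let $\mathcal G\subset\C^m$ be closed, convex and symmetric, with $\PP(Vh\in\mathcal G)\ge3/4$ for each $V\in\mV$. Then w.o.p., $Vh\in C\ell(\mathcal G+\Gamma B_2)$ for all $V\in\mV$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tau_j=2^{-j}\Gamma/\sqrt\ell$, and consider the $\mathcal O(\ell)$ indices $j\ge0$ with $\tau_j\ge\Gamma/m$. For each of them choose a $2\tau_j$-net inside $\mV$ with at most $\exp(\Gamma^2/\tau_j^2)$ points. Let $V_j$ be a point of this net nearest to $V$, and put $U_0=V_0$ and $U_j=V_j-V_{j-1}$. Then $\|U_j\|\le6\tau_j$, and $U_j$ ranges over a set $\mathcal U_j$ with $\log|\mathcal U_j|\le2\Gamma^2/\tau_j^2=2\cdot4^j\ell$.

(a) It suffices to consider $8\Gamma/m\le\tau\le\tau_0$. Stop the chain at the last $j$ with $\tau_j\ge\tau/8$. Every point of $\conv\mV$ is then within $\tau/2$ of a sum $\sum_j\bar U_j$ with $\bar U_j\in\conv\mathcal U_j$. Replace each $\bar U_j$, independently, by the average of $k_j=\lceil C\ell^2\tau_j^2/\tau^2\rceil$ independent random elements of $\mathcal U_j$ with mean $\bar U_j$. By symmetrization and (T1), the expected error in operator norm is at most
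\[
C'\sqrt\ell\Big(\sum_j\tau_j^2/k_j\Big)^{1/2}\le\tau/2 .
\]
Some outcome therefore has error at most $\tau/2$. The logarithm of the number of possible outcomes is at most $\sum_jk_j\log|\mathcal U_j|\lesssim\ell^3\Gamma^2/\tau^2$.

(b) For $U\in\mathcal U_j$, the function $h\mapsto\dist(Uh,2\mathcal G)$ is convex and $6\tau_j$-Lipschitz, and it vanishes with probability at least $1/2$. By (T2) it exceeds $u\Gamma$ with probability at most $C\exp(-cu^24^j\ell)$. Take $u$ to be a large constant, apply a union bound over $j$ and $U$, and sum along the chain. The remainder has operator norm at most $4\Gamma/m$. Since $\|h\|_2\le2\kappa m$, it contributes a vector in $C\Gamma B_2$.
\end{proof}

For $u\in\C^n$ define the $m\times N$ matrix $C_u$ and the norm $\|u\|_\pi$ by
\[
C_uh=\left(u^*h[k]\right)_{k=1}^m,\qquad\|u\|_\pi=\|C_u\|,
\]
and let $\mC$ be the unit ball of $\|\cdot\|_\pi$. For cyclic translates, $\|u\|_\pi$ is the peak of the Fourier transform of $u$. In general, the rows of $C_u$ have length $\|u\|_2$, and $\|C_{e_i}\|\le\sqrt\Delta$ for the standard basis vectors $e_i$. Together with (T1), this gives
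\begin{equation}\label{eq:pinorm}
\|u\|_2\le\|u\|_\pi\le\sqrt D\,\|u\|_2,\qquad\E\|g\|_\pi\lesssim\sqrt{D\ell}
\end{equation}
for a standard Gaussian vector $g$. By (T3), the family $\{C_u:u\in B_2\}$ is $C\sqrt{D\ell}$-small.

Put $b=C\ell^{3/2}$ with $C$ large, and call $h\in\C^N$ \emph{flat} if
\[
\|A(h)_\Omega\|\le b\sqrt{D+|\Omega|}\qquad\text{for all }\Omega\subset[m].
\]

\begin{lemma}\label{lm:flat}
A vector with independent centered entries bounded by $2\kappa$ is flat w.o.p. If $h$ is flat and $T$ is any matrix with $n$ columns, then the set $\Omega=\{k:\|Th[k]\|_2>2b\|T\|_F\}$ satisfies
\[
|\Omega|\le D,\qquad\sum_{k\in\Omega}\|Th[k]\|_2^2\le2b^2D\|T\|_F^2 .
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, Lemma~\ref{lm:chain}(b) applies to $\{C_u:u\in B_2\}$ with $\mathcal G=C\sqrt\ell B_\infty$. Thus w.o.p.\ $C_uh\in C\ell^{3/2}(B_\infty+\sqrt DB_2)$ for all $u\in B_2$. Restricting these vectors to a set of coordinates proves flatness. The second claim follows from
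\[
4b^2|\Omega|\,\|T\|_F^2\le\|TA(h)_\Omega\|_F^2\le b^2(D+|\Omega|)\|T\|_F^2 .\qedhere
\]
\end{proof}

\subsection{Triangular Completion}

The next lemma is deterministic. It decomposes $M$ into pieces $vu^*$ in which a large value of $\|u\|_\pi$ occurs only when $v$ comes from a small set. For convolutions one may think of sorting the frequencies by their weight in $M$ and keeping a triangular half of $M$. A general pattern has no frequencies, and we use nonlinear projections instead.

\begin{lemma}\label{lm:tri}
Let $J$ be the least positive integer with $4^J\ge D$. There are finite sets $\mN_0,\dots,\mN_J\subset B_2$, with $\log|\mN_j|\lesssim4^{-j}D\ell$, that have the following property. Put
\[
\mathcal R=\left\{vu^*:\ v\in\mN_j,\ u\in B_2\cap2^j\mC,\ 0\le j\le J\right\}.
\]
Then every $M\in\mH_n$ equals $(T+T^*)/2$ for a matrix $T$ with
\[
\|T\|_F\le C\ell\|M\|_F,\qquad T\in C\ell^2\|M\|_*\conv\mathcal R .
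\]
\end{lemma}

\begin{proof}
We regard $\C^n$ as $\R^{2n}$ when taking polars and projections. By~\eqref{eq:pinorm}, $\mC\subset B_2\subset\mC^\circ$. The set $\conv\mathcal R$ is compact and symmetric, and $J\lesssim\ell$.

\textbf{Step 1. The Nets.}
For $0\le i\le J+1$, (T3) gives a Euclidean $2^i$-net $\mathcal M_i$ of $\mC^\circ$ with $0\in\mathcal M_i$ and $\log|\mathcal M_i|\lesssim4^{-i}D\ell$. Let
\[
\mN_i=B_2\cap(3\cdot2^i)^{-1}(\mathcal M_i-\mathcal M_{i+1}).
\]
Enlarge $\mN_0$ by a $1/2$-net of the unit sphere, so that $B_2\subset2\conv\mN_0$. We claim that, for $0\le j\le J$,
\begin{equation}\label{eq:atoms}
vu^*\in C\ell\conv\mathcal R\qquad\text{if }v\in B_2\cap2^{-j}\mC^\circ\text{ and }u\in B_2\cap2^j\mC .
\end{equation}
For $i\le j$ choose $p_i\in\mathcal M_i$ within distance $2^i$ of $2^jv$, with $p_j=0$. Then
\[
2^jv=(2^jv-p_0)+\sum_{i<j}(p_i-p_{i+1})\in2\conv\mN_0+\sum_{i<j}3\cdot2^i\mN_i .
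\]
Since $2^{i-j}u\in B_2\cap2^i\mC$, this gives $vu^*\in(3j+2)\conv\mathcal R$.

\textbf{Step 2. Construction of $T$.}
By scaling, and by treating the positive and negative parts separately, we may assume that $M\succeq0$ and $\Tr M=1$. Let $x=M^{1/2}g$ with $g$ standard complex Gaussian, so that $\E xx^*=M$. Put
\[
x_0=x,\qquad x_j=x-\Pi_jx\quad(0<j<J),\qquad x_J=0,
\]
where $\Pi_j$ is the nearest point projection onto $2^j\mC$. Both $\Pi_j$ and $I-\Pi_j$ are odd and $1$-Lipschitz. For $0<j<J$, the characterization of the projection gives
\[
\sup_{p\in2^j\mC}\Re(x_j^*p)=\Re(x_j^*\Pi_jx)\le\|x\|_2^2 .
\]
Put $\rho=1+\|x\|_2$. For every $0\le j\le J$ we then have
\[
\|x_j\|_2\le\rho,\qquad\|x-x_j\|_\pi\le\rho2^j,\qquad x_j\in\rho^22^{-j}\mC^\circ,
\]
where the cases $j=0$ and $j=J$ follow from~\eqref{eq:pinorm}. Define
\[
u_j=x_{j-1}-x_j,\qquad v_j=x_{j-1}+x_j,\qquad T=\sum_{j=1}^J\E\,v_ju_j^* .
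\]
The Hermitian part of $v_ju_j^*$ is $x_{j-1}x_{j-1}^*-x_jx_j^*$, so the Hermitian part of $T$ is $M$. Moreover, $u_j\in2\rho(B_2\cap2^j\mC)$ and $v_j\in3\rho^2(B_2\cap2^{-j}\mC^\circ)$. Since $\E\rho^3\lesssim1$, \eqref{eq:atoms} yields $T\in C\ell^2\conv\mathcal R$.

\textbf{Step 3. The Frobenius Norm.}
Let $w=w(x)$ be an odd $2$-Lipschitz map of $\R^{2n}$ to itself, so that $\E w=0$. Let $\Sigma_x$ and $\Sigma_w$ be the real covariance matrices. If $w$ is smooth, the Gaussian Poincar\'e inequality, applied to each linear functional of $w$, gives $\Sigma_w\preceq\E[\nabla w\,\Sigma_x\nabla w^\top]$. Hence
\[
\|\Sigma_w\|_F\le4\|\Sigma_x\|_F\le4\|M\|_F .
\]
Mollification by an even kernel extends this bound to nonsmooth $w$. If $\tilde w$ is an independent copy of $w$, then the real and imaginary parts of $w^*\tilde w$ each have second moment at most $\|\Sigma_w\|_F^2$. We apply this to $u_j$ and $v_j$. With $(\tilde u_j,\tilde v_j)$ an independent copy of $(u_j,v_j)$,
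\[
\|\E v_ju_j^*\|_F^2=\E\,(u_j^*\tilde u_j)(\tilde v_j^*v_j)\le\left(\E|u_j^*\tilde u_j|^2\,\E|\tilde v_j^*v_j|^2\right)^{1/2}\le32\|M\|_F^2 .
\]
Summing over $j$ finishes the proof.
\end{proof}

\subsection{Symmetrization over the Mask}

Fix a real number $r\ge1$ such that
\[
\delta:=\left(rD\ell^{13}/m\right)^{1/2}\le1,
\]
and let $\mT_r=\{M\in\mH_n:\|M\|_F\le1,\ \|M\|_*\le\sqrt r\}$. For each $M\in\mT_r$, let $T=T(M)$ be the matrix given by Lemma~\ref{lm:tri}.

\begin{proposition}\label{prop:swap}
Let $f$ be moderate, let $\phi$ be tame, and let $0\le c_0\le2\kappa$. Put $s=f+f'$, $z=\phi+\phi'$, $d=\phi'-\phi$ and
\[
G_k=s[k]s[k]^*-c_0I_n,\qquad\lambda_k=\Re\left(z[k]^*T\,d[k]\right).
\]
Then w.o.p., for all $M\in\mT_r$ and all $w\in\R^m$,
\begin{equation}\label{eq:swap}
\frac{|\langle\lambda,w\rangle|}m\lesssim\delta+\frac{\ell^4}m\sum_k|w_k-\Tr(G_kM)|+\frac{\delta^2}{\ell^4}\|w\|_\infty+\frac\delta{\sqrt m}\|w\|_2 .
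\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1. Swapping.}
We may replace $d$ by $h=\varepsilon d$ and condition on $(\xi,\xi')$. By Lemmas~\ref{lm:cov} and~\ref{lm:flat}, we may assume that $z$ is flat, that $\|A(s)\|^2\lesssim m$, and that $\max_t\|A(s)_{\Omega_t}\|^2\lesssim D\ell^2$. All probabilities below refer to $\varepsilon$. The vector $h$ is flat w.o.p. Define the matrix $V_T$ by
\[
V_Th=\left(z[k]^*Th[k]\right)_{k=1}^m .
\]
Its $k$-th row has length $\|T^*z[k]\|_2$, and its $t$-th column is supported in $\Omega_t$.

\textbf{Step 2. A Fixed Matrix.}
Consider the symmetric convex set
\[
\mathcal L=\Big\{\mu\in\C^m:\ \|\mu\|_\infty\le\sqrt\ell,\ \ \Big\|\sum_k\mu_kG_k\Big\|\le\ell^{3/2}\sqrt{Dm}\Big\}.
\]
Let $V$ have rows of length at most one, with its $t$-th column supported in $\Omega_t$. We claim that $Vh\in C\mathcal L$ with probability at least $0.9$. The $\ell_\infty$ bound is Hoeffding's inequality. Next,
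\[
\sum_k(Vh)_ks[k]s[k]^*=\sum_t\varepsilon_td_tY_t,\qquad Y_t=A(s)\diag(V_{kt})_kA(s)^* .
\]
Both $Y_tY_t^*$ and $Y_t^*Y_t$ are dominated by $\|A(s)_{\Omega_t}\|^2A(s)\diag(|V_{kt}|^2)_kA(s)^*$. Summing over $t$ shows that the variance parameter in (T1) is $\lesssim Dm\ell^2$. The scalar series $\sum_k(Vh)_k$ has variance $\lesssim\sum_t|\Omega_t|\sum_k|V_{kt}|^2\le Dm$. The claim now follows from (T1).

Fix $M\in\mT_r$. By Lemma~\ref{lm:flat}, all but at most $D$ rows of $V_T$ have length $\lesssim b\ell\lesssim\ell^{5/2}$. By the same lemma and Cauchy--Schwarz, the lengths of the remaining rows sum to $\mathcal O(\ell^{5/2}D)$. We apply the claim to the first group of rows and Markov's inequality to the second, and obtain
\begin{equation}\label{eq:fixed}
\PP\left(V_Th\in C\ell^{5/2}(\mathcal L+DB_1)\right)\ge0.8 .
\end{equation}

\textbf{Step 3. Removing Large Coordinates.}
For $v\in\mN_j$ and $u\in B_2\cap2^j\mC$ we have $V_{vu^*}=\diag(z[k]^*v)_k\,C_u$. Let $\Lambda_{v,u}$ be this matrix with the rows where $|z[k]^*v|>2b$ set to zero. There are at most $D$ such rows, by Lemma~\ref{lm:flat}. If $h$ is flat, Cauchy--Schwarz therefore gives $\|(V_{vu^*}-\Lambda_{v,u})h\|_1\le2b^2D$.

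For each $T$, fix a representation $T=C\ell^2\sqrt r\sum_\alpha p_\alpha v_\alpha u_\alpha^*$ with convex weights $p_\alpha$ and pairs $(v_\alpha,u_\alpha)$ as above. Put $\Lambda_T=C\ell^2\sqrt r\sum_\alpha p_\alpha\Lambda_{v_\alpha,u_\alpha}$. Whenever $h$ is flat,
\begin{equation}\label{eq:spike}
\|(V_T-\Lambda_T)h\|_1\lesssim\ell^5\sqrt rD\qquad\text{for all }M\in\mT_r .
\end{equation}
By~\eqref{eq:fixed}, each $\Lambda_Th$ thus lies in $\mathcal G=C(\ell^{5/2}\mathcal L+\ell^5\sqrt rDB_1)$ with probability at least $3/4$.

\textbf{Step 4. Entropy.}
We have $\|\Lambda_{v,u}\|\le2^{j+1}b\le4b\sqrt D$. Let $\tau\le4b\sqrt D$. The matrices $\Lambda_{v,u}$ with $2^{j+1}b\le\tau$ lie in one ball of radius $\tau$. For each of the $\mathcal O(\ell)$ other values of $j$,
\[
\log|\mN_j|\lesssim4^{-j}D\ell\lesssim b^2D\ell/\tau^2 .
\]
Once $v$ is chosen, it suffices to approximate $u$ within $\tau/(2b)$ in the norm $\|\cdot\|_\pi$. By (T3), this takes $\exp(Cb^2D\ell/\tau^2)$ points. So the family of all $\Lambda_{v,u}$ is $Cb\sqrt{D\ell}$-small. By Lemma~\ref{lm:chain}(a), the family of all $\Lambda_T$ is $\Gamma$-small with
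\[
\Gamma\lesssim\ell^2\sqrt r\cdot\ell^{3/2}\cdot b\sqrt{D\ell}\lesssim\ell^{11/2}\sqrt{rD}.
\]

\textbf{Step 5. Conclusion.}
By Lemma~\ref{lm:chain}(b) and~\eqref{eq:spike}, w.o.p.\ every $V_Th$ can be written as $\mu+\mu'+\mu''$, where
\[
\|\mu\|_\infty\lesssim\ell^4,\quad\Big\|\sum_k\mu_kG_k\Big\|\lesssim\ell^5\sqrt{Dm},\quad\|\mu'\|_1\lesssim\ell^6\sqrt rD,\quad\|\mu''\|_2\lesssim\ell^{13/2}\sqrt{rD}.
\]
Since $\|M\|_*\le\sqrt r$,
\[
\Big|\sum_k\mu_kw_k\Big|\le\sqrt r\,\Big\|\sum_k\mu_kG_k\Big\|+\|\mu\|_\infty\sum_k|w_k-\Tr(G_kM)| .
\]
This gives the first two terms of~\eqref{eq:swap}. H\"older's inequality for $\mu'$ and $\mu''$ gives the other two.
\end{proof}

\subsection{Correlation of Quadratic Forms}\label{sec:corr}

We now average over the second mask. For $y\in\R^m$, let $[y]_B$ be the vector obtained by clipping each coordinate to $[-B,B]$, and put
\[
\Phi_B(y)=\frac1m\langle y,[y]_B\rangle=\frac1m\sum_k\min\{y_k^2,B|y_k|\}.
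\]
Directly from the definition,
\begin{equation}\label{eq:clip}
\|[y]_B\|_2^2\le m\Phi_B(y),\qquad\|y-[y]_B\|_1\le m\Phi_B(y)/B\le\|y\|_2^2/B .
\end{equation}

\begin{proposition}\label{prop:corr}
Let $f$ be moderate, let $\phi$ be tame, and let $0\le\theta\le\E|f_1|^2$. For $M\in\mT_r$ put
\[
Q_k=f[k]^*Mf[k]-\theta\Tr M,\qquad Z_k=\phi[k]^*M\phi[k]-\E|\phi_1|^2\Tr M,
\]
and let $\Theta(M)$ be the right-hand side of~\eqref{eq:cov}. Let $K\ge1$ and $B=K\ell^4$. Then w.o.p., for all $M\in\mT_r$,
\[
\Big|\frac1m\langle Z,[Q]_B\rangle-\Theta(M)\Big|\le C\big(K^{-1/2}+K\delta\big)\big(1+\Phi_B(Q)\big),
\]
where $C$ does not depend on $K$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:swap} with $c_0=\theta+\E|f_1|^2$. With overwhelming probability, $\xi$ has the following three properties: the conditional probability that the conclusion of that proposition fails is at most $m^{-3}$; the conclusions of Lemma~\ref{lm:cov} hold for all pairs taken from $f,\bar f,\phi$; and $\phi$ is flat. Fix such a $\xi$, and then any $M\in\mT_r$. Only $\xi'$ is random from now on. The matrix $S=T-M$ is anti-Hermitian, and $\|S\|_F\lesssim\ell$.

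\textbf{Step 1. Expansion.}
Let $Z'$ be defined as $Z$ with $\phi'$ in place of $\phi$, and put
\begin{align*}
Y'_k&=f'[k]^*Mf'[k]-\E|f_1|^2\Tr M,&W_k&=2\Re(f[k]^*Mf'[k]),\\
F&=Y'+W,&U_k&=2\Re(\phi[k]^*S\phi'[k]).
\end{align*}
Expanding the definitions of $G_k$ and $\lambda$ gives
\[
\Tr(G_kM)=Q_k+F_k,\qquad\lambda=Z'+U-Z .
\]
The vectors $Z'$, $U$ and $F$ have mean zero under $\E'$. By~\eqref{eq:cov} and Lemma~\ref{lm:cov}, $\E'\|F\|_2^2\lesssim m+\|MA(f)\|_F^2\lesssim m$. By~\eqref{eq:clip}, the excess $R=F-[F]_B$ therefore satisfies
\begin{equation}\label{eq:R}
\E'\|R\|_1\lesssim m/B,\qquad\E'\|R\|_2^2\lesssim m .
\end{equation}

\textbf{Step 2. The Test Vector.}
Take $w=[Q]_B+[F]_B-\E'[F]_B$. Then
\[
\E'\langle\lambda,w\rangle=\E'\langle Z'+U,[F]_B\rangle-\langle Z,[Q]_B\rangle .
\]
By~\eqref{eq:clip} and~\eqref{eq:R},
\[
\|w\|_\infty\le3B,\qquad\E'\|w\|_2^2\lesssim m(1+\Phi_B(Q)),\qquad\E'\|w-Q-F\|_1\lesssim\frac mB(1+\Phi_B(Q)).
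\]
We now average~\eqref{eq:swap} over $\xi'$. On the exceptional event we use the crude bound $|\langle\lambda,w\rangle|\lesssim mn\ell B\le Km^2$. The result is
\begin{equation}\label{eq:avg}
\frac1m\big|\langle Z,[Q]_B\rangle-\E'\langle Z'+U,F-R\rangle\big|\lesssim\big(K^{-1}+K\delta\big)\big(1+\Phi_B(Q)\big).
\end{equation}

\textbf{Step 3. The Clipping Error.}
We have $\E|Z'_k|^4\lesssim1$. For the off-diagonal part of $M$ this is the case $p=4$ of~\cite[Proposition~4]{HL}, which bounds the fourth moment of a traceless quadratic form by $C\,\E|\phi_1|^8\|M\|_F^4$. The diagonal part is a sum of independent bounded centered variables, with coefficient vector in $B_2$. H\"older's inequality and~\eqref{eq:R} give
\[
\E'|\langle Z',R\rangle|\le\left(\E'\|Z'\|_4^4\right)^{1/4}\left(\E'\|R\|_1\right)^{1/2}\left(\E'\|R\|_2^2\right)^{1/4}\lesssim m/\sqrt B .
\]
By Lemma~\ref{lm:flat}, $\|S\phi[k]\|_2\lesssim\ell^{5/2}$ for all $k$ outside a set $\Omega$ with $\sum_{k\in\Omega}\E'U_k^2\lesssim\ell^5D$. For $k\notin\Omega$, Hoeffding's inequality gives $\E'U_k^2\mathbf 1_{\{|U_k|>C\ell^3\}}\le1/m$. Hence
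\[
\E'|\langle U,R\rangle|\lesssim\ell^3\E'\|R\|_1+(\ell^5D)^{1/2}\left(\E'\|R\|_2^2\right)^{1/2}\lesssim m\big(K^{-1}+\delta\big).
\]

\textbf{Step 4. The Main Term.}
It remains to compute $\E'\langle Z'+U,Y'+W\rangle$. By~\eqref{eq:cov}, $\E'\langle Z',Y'\rangle=m\Theta(M)$. The vectors $p=\E Z'_kf'[k]$ and $\tilde p=\E Y'_k\phi'[k]$ do not depend on $k$. Testing against unit vectors and using Cauchy--Schwarz shows that they have length $\mathcal O(1)$. By~\eqref{eq:local},
\[
|\E'\langle Z',W\rangle|+|\E'\langle U,Y'\rangle|\le2\Big|\sum_kf[k]^*Mp\Big|+2\Big|\sum_k\phi[k]^*S\tilde p\Big|\lesssim\ell^2\sqrt{Dm}.
\]
Finally, put $c_1=\E\phi_1\bar f_1$ and $c_2=\E\phi_1f_1$. We have $\|SM\|_*+\|SM^\top\|_*\lesssim\ell$, so~\eqref{eq:sample} gives
\begin{align*}
\E'\langle U,W\rangle&=2\Re\sum_k\left(c_1\phi[k]^*SMf[k]+c_2\phi[k]^*SM^\top\bar f[k]\right)\\
&=2m\,\Re\left(|c_1|^2\Tr(SM)+|c_2|^2\Tr(SM^\top)\right)+\mathcal O(\ell^3\sqrt{Dm}).
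\end{align*}
Both traces are purely imaginary, because $S$ is anti-Hermitian while $M$ and $M^\top$ are Hermitian. Thus $\E'\langle Z'+U,F\rangle=m\Theta(M)+\mathcal O(\delta m)$. Together with~\eqref{eq:avg} and Step~3, this proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:NNM}}\label{sec:proof1}

From here on, constants may depend on the law of $X$. The following fact is proved in Appendix~\ref{ap:trunc}.

\begin{fact}\label{fact:trunc}
Assume~\eqref{eq:cond}. There is a constant $\kappa$ such that, for every $n$, the law of $X$ is a mixture $(1-p_0)\nu+p_0\nu'$ with $p_0\le1/(8n)$ and with the following properties. For a mask with entries of law $\nu$, the function $f(x)=x$ is moderate and $\E|f_1|^2\in[1/2,2]$. Moreover, there is a tame $\phi$ for which $\Theta(M)\ge\frac\zeta2\|M\|_F^2$ for all $M\in\mH_n$.
\end{fact}

\textbf{Step 1. Discarding Measurements.}
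Generate the mask by drawing all entries from $\nu$, marking each site independently with probability $p_0$, and redrawing the marked entries from $\nu'$. The number of windows that contain a marked site is at most $\sum_t|\Omega_t|\mathbf 1_{\{t\text{ marked}\}}$. This sum has mean $p_0mn\le m/8$, and its terms are at most $D$. By Bernstein's inequality, it is at most $m/2$ with probability at least $1-e^{-cm/D}$.

Condition on the marks. The other windows form a pattern of multiplicity at most $\Delta$ over a mask with i.i.d.\ entries of law $\nu$. Discarding measurements only decreases $\|\mA(H)\|_q$, and it changes $m$ and $\ell$ by bounded factors. In proving~\eqref{eq:NSP} below, we may therefore assume that the entries of the mask have law $\nu$.

\textbf{Step 2. A Uniform Lower Bound.}
Let $K$ be a large constant, and put $B=K\ell^4$ and $r_*=K^{-6}m/(D\ell^{13})$. If $C_1$ is large, then $r_*\ge1$. We apply Proposition~\ref{prop:corr} twice on $\mT_{r_*}$, so that $\delta=K^{-3}$, with the function $\phi$ of Fact~\ref{fact:trunc}.

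First take $f=\phi$ and $\theta=\E|\phi_1|^2$, with $K^2$ in place of $K$. Then $Q=Z$, and we obtain
\[
\Phi_{KB}(Z)\le C+CK^{-1}\left(1+\Phi_{KB}(Z)\right).
\]
For large $K$ this gives $\Phi_{KB}(Z)\le C$ for all $M\in\mT_{r_*}$, with $C$ independent of $K$.

Next take $f(x)=x$ and $\theta=0$, so that $Q=\mA(M)$. Separating the coordinates with $|Z_k|\le KB$ from the others gives
\[
\frac1m\langle Z,[Q]_B\rangle\le\left(\Phi_{KB}(Z)\,\Phi_B(Q)\right)^{1/2}+K^{-1}\Phi_{KB}(Z).
\]
For all $M\in\mT_{r_*}$ with $\|M\|_F=1$, it follows that
\[
\zeta/2\le C\,\Phi_B(Q)^{1/2}+CK^{-1/2}\left(1+\Phi_B(Q)\right).
\]
Fixing $K$ large enough, we conclude that $\Phi_B(\mA(M))\ge c$.

For $1\le q\le2$ we have $\min\{y^2,B|y|\}\le B^{2-q}|y|^q$, and $m^{-1/q}\|y\|_q$ is nondecreasing in $q$. Hence $m^{-1/q}\|\mA(M)\|_q\ge c/L_q$ for all $q\ge1$. A nonzero $H\in\mH_n$ satisfies either $H/\|H\|_F\in\mT_{r_*}$ or $\|H\|_F<\|H\|_*/\sqrt{r_*}$. So w.o.p., for all $H\in\mH_n$ and all $q\ge1$,
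\begin{equation}\label{eq:NSP}
\|H\|_F\le C\sqrt{\frac{\Delta n\ell^{13}}m}\,\|H\|_*+CL_q\frac{\|\mA(H)\|_q}{m^{1/q}} .
\end{equation}

\textbf{Step 3. Recovery.}
Let $H=M^\sharp-M_0$, so that $\|\mA(H)\|_q\le2\eta$. Mirsky's inequality for singular values~\cite[Appendix~A]{FR} gives
\[
\sum_j|\sigma_j(M_0)-\sigma_j(H)|\le\|M_0+H\|_*\le\|M_0\|_* .
\]
Splitting the sum at $j=r$ yields $\|H\|_*\le2\sqrt r\|H\|_F+2\|M_0^{r,c}\|_*$. By~\eqref{eq:m}, the coefficient of $\|H\|_*$ in~\eqref{eq:NSP} is at most $C/\sqrt{C_1r}$. If $C_1$ is large, the resulting multiple of $\|H\|_F$ is absorbed by the left-hand side, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:PSD}}

Let $\Sigma$ be the average of $a_ka_k^*$ over the windows kept in Step~1 of Section~\ref{sec:proof1}. By Lemma~\ref{lm:cov}, w.o.p.\ $\frac14I_n\preceq\Sigma\preceq3I_n$. Let $H=M^\sharp-M_0$, with positive and negative parts $H_+$ and $H_-$. Optimality of $M^\sharp$ gives $\|\mA(H)\|_q\le2\|\omega\|_q$, and therefore
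\[
\tfrac14\Tr H_+-3\Tr H_-\le\Tr(\Sigma H)\le\frac2m\|\mA(H)\|_1\le\frac{4\|\omega\|_q}{m^{1/q}} .
\]
Since $-H\preceq M_0$, the $j$-th largest eigenvalue of $H_-$ is at most that of $M_0$. Using this for $j>r$ gives $\Tr H_-\le\sqrt r\|H\|_F+\|M_0^{r,c}\|_*$. Consequently,
\[
\|H\|_*\le13\sqrt r\|H\|_F+13\|M_0^{r,c}\|_*+16\,m^{-1/q}\|\omega\|_q .
\]
Insert this into~\eqref{eq:NSP} and absorb the first term as before. \qed

\section{The Cost of Sliding Windows}\label{sec:lower}

The lower bound comes from circulant matrices, whose measurements change slowly as the window moves.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1. A Separated Family.}
By~\cite[Lemma~10.12]{FR}, there is a family $\mathcal F$ of at least $(n/4r)^{r/2}$ subsets of $[n]$ of size $r$ whose pairwise intersections have fewer than $r/2$ elements. Since $r\le n/8$, we have $\log|\mathcal F|\ge\frac r6\log(n/r)$. Let $v_1,\dots,v_n$ be the orthonormal Fourier basis of $\C^n$, and put
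\[
M_I=r^{-1/2}\sum_{j\in I}v_jv_j^*,\qquad I\in\mathcal F .
\]
These matrices are positive semidefinite of rank $r$, and their mutual Frobenius distances are at least one. Each is circulant, and each of its rows and columns has squared length $1/n$.

\textbf{Step 2. Slow Variation.}
Let $Y^I=\mA(M_I)-\sqrt r\,\mathbf 1$. By~\eqref{eq:cov}, a Hermitian form $\xi^*R\,\xi$ has variance at most $2\beta\|R\|_F^2$. Hence $\E\|Y^I\|_2^2\le2\beta m$.

Suppose that the windows $k$ and $k'$ are displaced by $h\le n$. Then $Y^I_k-Y^I_{k'}=\xi^*R\,\xi$, where $R$ is the difference of two copies of $M_I$ placed $h$ steps apart along the diagonal. A circulant matrix is Toeplitz, so the two copies cancel on their overlap. Thus $\Tr R=0$ and $\|R\|_F^2\le4h/n$, which gives $\E|Y^I_k-Y^I_{k'}|^2\le8\beta h/n$.

Put $\alpha=\epsilon^3/(512\beta)$ and assume that $\alpha n\ge2$. Let $E\subset\R^m$ be the space of vectors that are constant on consecutive blocks of length $\Delta\lfloor\alpha n\rfloor$. Comparing each coordinate with the first one of its block, we obtain
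\[
\E\dist(Y^I,E)^2\le8\beta\alpha m,\qquad\dim E\le\frac{2m}{\alpha\Delta n}+1 .
\]

\textbf{Step 3. Pigeonhole Argument.}
Call $I$ \emph{good} if $\|Y^I\|_2^2\le8\beta m/\epsilon$ and $\dist(Y^I,E)\le\epsilon\sqrt m/4$. By Markov's inequality, each $I$ is good with probability at least $1-\epsilon/2$. Hence, with probability at least $1-\epsilon$, at least half of $\mathcal F$ is good.

The ball of radius $\sqrt{8\beta m/\epsilon}$ in $E$ is covered by $\exp(C\dim E)$ sets of diameter $\epsilon\sqrt m/2$, where $C$ depends only on $\epsilon$ and $\beta$. Since $r\log(n/r)\ge\log n$, this number is smaller than $|\mathcal F|/2$ when $c$ is small and $n_0$ is large. Then there are two good indices $I\ne I'$ such that the projections of $Y^I$ and $Y^{I'}$ onto $E$ lie in the same set. It follows that
\[
\|\mA(M_I-M_{I'})\|_2=\|Y^I-Y^{I'}\|_2\le\epsilon\sqrt m .
\]
For the last assertion, the data $y=\mA(M_I+M_{I'})/2$ can arise from either matrix with noise of length at most $\epsilon\sqrt m/2$. Any output is at distance at least $1/2$ from one of the two.
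\end{proof}

\begin{remark}[Noiseless Recovery]
For~\eqref{eq:NNM}, a logarithm can be necessary even without noise. Take all cyclic shifts of $L$ independent masks of length $n$, so that $\Delta=1$ and $m=Ln$. A circulant matrix $\sum_jx_jv_jv_j^*$ has nuclear norm $\|x\|_1$, and it produces only $L$ distinct measurements. Exact recovery of all Hermitian matrices of rank at most $2r$ thus implies $\ell_1$ recovery of all $2r$-sparse vectors from $L$ equations. By~\cite[Theorem~10.11]{FR}, this forces $m\ge rn\log(n/4r)/\log9$.
\end{remark}

\appendix

\section{Proof of Fact~\ref{fact:trunc}}\label{ap:trunc}

Consider the real-linear map $\Psi(\vartheta)=\E\left[X\,\Re(\bar\vartheta X)\mathbf 1_{\{|X|\le R_0\}}\right]$ on $\C$. As $R_0\to\infty$, it tends to $\vartheta\mapsto(\vartheta+\bar\vartheta\,\E X^2)/2$, which is invertible because $\gamma<1$. Fix $R_0$ so that $\Psi$ is invertible. For $R\ge R_0$, put
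\[
\vartheta=-\Psi^{-1}\left(\E X\mathbf 1_{\{|X|\le R\}}\right),\qquad\varrho(x)=\mathbf 1_{\{|x|\le R\}}+\Re(\bar\vartheta x)\mathbf 1_{\{|x|\le R_0\}} .
\]
Since $\E X=0$, we have $|\E X\mathbf 1_{\{|X|\le R\}}|\le\beta R^{-3}$, and so $|\vartheta|\lesssim R^{-3}$. For large $R$, it follows that $\varrho\ge0$ and $\E\varrho(X)=1+\mathcal O(R^{-3})$. By construction, $\E X\varrho(X)=0$.

Let $\nu$ have density $\varrho/\E\varrho(X)$ with respect to the law of $X$. Then $\nu$ is centered and supported in $\{|x|\le R\}$, and its density is at most $1+CR^{-3}$. The law of $X$ is therefore a mixture $(1-p_0)\nu+p_0\nu'$ with $p_0\le CR^{-3}$. We take $R=K_0\sqrt n$ with $K_0$ large, so that $p_0\le1/(8n)$.

Let $f(x)=x$, and let $\phi(x)$ be $x\mathbf 1_{\{|x|\le R_1\}}$ minus its mean under $\nu$. The density of $\nu$ is bounded and tends to one pointwise as $R\to\infty$. Let first $R\to\infty$ and then $R_1\to\infty$. Dominated convergence gives, under $\nu$,
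\[
\E|f_1|^2\to1,\qquad\Cov(|\phi_1|^2,|f_1|^2)\to\beta-1,\qquad|\E\phi_1\bar f_1|^2-|\E\phi_1f_1|^2\to1-\gamma^2 .
\]
Fix $R_1$, and then $K_0$, so that for all $R\ge K_0$ the first quantity lies in $[1/2,2]$ and the other two are at least $\zeta/2$. Then~\eqref{eq:cov} gives $\Theta(M)\ge\frac\zeta2\|M\|_F^2$. The function $f$ is moderate and $\phi$ is tame, with $\kappa$ depending only on $K_0$, $R_1$ and $\beta$. \qed

\begin{thebibliography}{99}

\bibitem{CJWX} J.-F. Cai, Z. Jin, T. Wu, and R. Xia. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. arXiv:2609.30825, 2026.

\bibitem{CZ} T. T. Cai and A. Zhang. ROP: Matrix recovery via rank-one projections. \emph{Ann. Statist.}, 43(1):102--138, 2015.

\bibitem{CLS} E. J. Cand\`es, X. Li, and M. Soltanolkotabi. Phase retrieval from coded diffraction patterns. \emph{Appl. Comput. Harmon. Anal.}, 39(2):277--299, 2015.

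\bibitem{CSV} E. J. Cand\`es, T. Strohmer, and V. Voroninski. PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming. \emph{Comm. Pure Appl. Math.}, 66(8):1241--1274, 2013.

\bibitem{CKP} B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.}, 60(3):871--896, 1999.

\bibitem{CCG} Y. Chen, Y. Chi, and A. J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. \emph{IEEE Trans. Inform. Theory}, 61(7):4034--4059, 2015.

\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{HL} G. Huang and S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671, 2026.

\bibitem{HL2} G. Huang and S. Li. PhaseLift for coded diffraction patterns: Optimal sampling rate. arXiv:2608.02450, 2026.

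\bibitem{KKRT} M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege. Stable low-rank matrix recovery via null space properties. \emph{Inf. Inference}, 5(4):405--441, 2016.

\bibitem{Kin} A. M. Kingston, A. Aminzadeh, L. Roberts, D. Pelliccia, I. D. Svalbe, and D. M. Paganin. Optimizing nonconfigurable, transversely displaced masks for illumination patterns in classical ghost imaging. \emph{Phys. Rev. A}, 107(2):023524, 2023.

\bibitem{KMR} F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.}, 67(11):1877--1904, 2014.

\bibitem{KS} F. Krahmer and D. St\"oger. Complex phase retrieval from subgaussian measurements. \emph{J. Fourier Anal. Appl.}, 26(6):89, 2020.

\bibitem{KRT} R. Kueng, H. Rauhut, and U. Terstiege. Low rank matrix recovery from rank one measurements. \emph{Appl. Comput. Harmon. Anal.}, 42(1):88--116, 2017.

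\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{QZEW} Q. Qu, Y. Zhang, Y. C. Eldar, and J. Wright. Convolutional phase retrieval via gradient descent. \emph{IEEE Trans. Inform. Theory}, 66(3):1785--1821, 2020.

\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61(8):1025--1045, 2008.

\bibitem{Tao} T. Tao. \emph{Topics in Random Matrix Theory}. American Mathematical Society, 2012.

\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4):389--434, 2012.

\end{thebibliography}

\end{document}
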